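# HOW MANY INDEPENDENT OBSERVATIONS IS A UNIFORMLY MIXING SAMPLE WORTH?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare $n$ observations of a stationary process, whose uniform mixing coefficients have a known bound $\varphi(k)\to0$, with $m$ independent observations from its marginal law. The comparison covers all functionals of that law, with errors bounded in probability. Suppose that $\sum\varphi^{1/2}(2^j)<\infty$. For $m\le cn/\log n$, every simultaneous error bound for a family of real functionals carries over unchanged, and every minimax bound in a separable metric space carries over with a factor 2. For any factor in $[1,2)$, the largest admissible $m$ has exact order $n/k_n$, where $k_n=\min\{k:n\varphi(k)\le k^2\}$. Without the summability condition, these results hold up to factors $n^{o(1)}$. Thus uniform mixing, at any rate, preserves every minimax exponent.

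AMS Subject Classification: 62G05, 62B15, 60G10

Keywords: Uniform mixing, minimax estimation, effective sample size, uniform error bounds, coupling.

## 1. Introduction

Let $\{X_t\}$ be a stationary process with marginal law $P$. Suppose that its uniform mixing coefficients are bounded by a given nonincreasing sequence $\varphi(k)\in(0,1]$ tending to zero. Put

$$\Gamma(n)=\exp\Big(\sum_{j\ge0:\,2^j\le n}\varphi^{1/2}(2^j)\Big),\qquad \tau=\min\{k:\varphi(k)\le\tfrac18\},\qquad k_n=\min\{k:n\varphi(k)\le k^2\}.\tag{1.1}$$

We always have $\Gamma(n)=n^{o(1)}$ and $k_n\le\lceil\sqrt n\rceil$. The sequence $\Gamma(n)$ is bounded under Ibragimov's condition [7],

$$\sum_j\varphi^{1/2}(2^j)<\infty,\tag{1.2}$$

which requires only a logarithmic mixing rate.

Abdulal [1] studied estimates of the distribution function, the quantiles, the failure rate and $\int\gamma f^2$ under conditions such as $\sum\varphi^{1/2}(k)<\infty$. In each case the aim was to recover the behavior known for independent data. We ask how far this is possible for all functionals.

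The standard general method is to keep every $k$-th observation. By the coupling and blocking arguments of Berbee [2] and Yu [14], $m$ such observations are within $m\varphi(k)$ of an independent sample in total variation; see [5] for a recent use. For $\varphi(k)=k^{-b}$ this leaves about $n^{b/(1+b)}$ observations, which changes rates of convergence. The loss has been avoided for statistics with special structure, such as U-statistics of fixed order [13] and certain empirical risk minimizers [4], [15].

An *estimation problem* consists of a set $\mathcal P$ of laws on a standard Borel space $\mathcal X$, a separable metric space $(\Theta,d)$, and a map $\theta:\mathcal P\to\Theta$. Let $R_\varphi(n,p)$ be the infimum of the $\rho$ for which some $\Theta$-valued estimate, possibly randomized, satisfies

$$\Pr\{d(\hat\theta(X_1,\dots,X_n),\theta(P))\le\rho\}\ge p$$

for every process as above with $P\in\mathcal P$. Let $R_0(m,p)$ be the same quantity for $m$ independent observations. For $\lambda\ge1$, let $m_\lambda(n)$ be the largest $m$ such that

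$$R_\varphi(n,2/3)\le\lambda R_0(m,3/4)\quad\text{in every estimation problem.}\tag{1.3}$$

We shall prove that, under (1.2),

$$m_\lambda(n)\asymp\frac n{k_n}\quad(1\le\lambda<2),\qquad\qquad \frac{cn}{\log n}\le m_\lambda(n)\le6n\quad(\lambda\ge2).\tag{1.4}$$

For $\varphi(k)=k^{-b}$, the exponent of $m_\lambda(n)$ therefore jumps from $(1+b)/(2+b)$ to $1$ at $\lambda=2$.

First, in Section 3, we improve the coupling bound for equally spaced observations. Under (1.2), any $o(\sqrt n)$ observations spread evenly over the sample are asymptotically independent in total variation.

Second, in Section 4, we prove the main theorem. A single operation converts every real statistic of $m$ independent observations into a statistic of the mixing sample. It preserves simultaneous error bounds, however many statistics are involved.

Third, in Section 5, we treat metric spaces, construct the matching counterexample, and obtain (1.4). Finally, in Section 6, we return to the four functionals of [1].

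No joint densities, moments or smoothness are assumed. The estimate of Section 4 is explicit but not computationally efficient. Whether the logarithm in (1.4) can be removed is left open.

## 2. Preliminaries

We index the process by $t\in\mathbb Z$, put $\mathcal F_s=\sigma(X_t:t\le s)$, and let $\mathcal F_{-\infty}$ be trivial. Write $\|\cdot\|_{TV}$ for the supremum over events. The mixing assumption is

$$\big\|\mathcal L((X_t)_{t\ge s+k}\mid\mathcal F_s)-\mathcal L((X_t)_{t\ge s+k})\big\|_{TV}\le\varphi(k)\quad\text{a.s.}\tag{2.1}$$

The letters $C,C_0,C_1$ denote absolute constants, all at least 1. For a random vector, $\operatorname{Var}\xi=E|\xi-E\xi|^2$.

The first lemma is of a known type (see Utev [12]). We prove the conditional form that we need.

**Lemma 2.1.** Put $K(n)=C_0\Gamma(n)^{15}$, with $C_0$ sufficiently large. Let $t$ range over times after $s$ that lie in an interval of $n$ integers. Under the conditional law given $\mathcal F_s$, any square integrable vectors $\xi_t=\xi_t(X_t)$ satisfy

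$$\operatorname{Var}\sum\xi_t\le K(n)\sum\operatorname{Var}\xi_t.$$

*Proof.* The conditional law has mixing coefficients at most $2\varphi(k)$. By the covariance inequality [3, p. 170], correlations across a gap $k$ are at most $3\varphi^{1/2}(k)$. Center the $\xi_t$, and let $\kappa_N$ be the best constant in $\|\sum\xi_t\|_2\le\kappa_N(\sum\|\xi_t\|_2^2)^{1/2}$ for intervals of at most $N$ integers.

Let $N\ge100$, and take an interval of length in $(3N/4,N]$. Its middle half contains at least $\sqrt N/4$ disjoint intervals of length $\lfloor\sqrt N\rfloor$. One of them carries at most a fraction $4/\sqrt N$ of $\sum\|\xi_t\|_2^2$. Separating it from the two remaining pieces gives

$$\kappa_N\le\kappa_{3N/4}\Big[\big(1+3\varphi^{1/2}(\lfloor\sqrt N\rfloor)\big)^{1/2}+2N^{-1/4}\Big].$$

Iterate along $N=n(3/4)^i$. The number $\sqrt N$ falls in each dyadic interval at most five times, and $\kappa_{100}\le10$. Hence $\kappa_n^2\le C_0\Gamma(n)^{15}$. ∎

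Let $\mu_{s,t}=\mathcal L(X_t\mid\mathcal F_s)$. Let $p_{s,t}$ be a jointly measurable density of $\mu_{s,t}$ with respect to $P$, set to $\infty$ on the singular part. Define

$$D_{s,t}=\{x:p_{s,t}(x)>2\},\qquad w_{s,t}=\frac{d(\mu_{s,t}-P)}{d(\mu_{s,t}+P)},\qquad\Delta_{s,t}=\int w_{s,t}^2\,d(\mu_{s,t}+P).$$

Since $w=(p-1)/(p+1)$, we have, omitting subscripts,

$$\mu(D)+P(D)\le9\Delta,\qquad\int(p1_{D^c}-1)^2dP\le3\Delta.\tag{2.2}$$

The next lemma says that the times in a whole future interval share one mixing coefficient.

**Lemma 2.2.** Let $t$ range over times $t\ge s+g$ in an interval of $n$ integers, where $\varphi(g)\le1/2$. Then

$$\sum_t\Delta_{s,t}\le4K(n)\varphi(g)\quad\text{a.s.}$$

*Proof.* Fix the past. Let $Q$ and $Q_0$ be the conditional and the stationary law of these observations. Put $\Delta=\sum\Delta_{s,t}$ and $Z=\sum w_{s,t}(X_t)$. Then $E_QZ-E_{Q_0}Z=\Delta$, and Lemma 2.1 gives $\operatorname{Var}_QZ+\operatorname{Var}_{Q_0}Z\le K(n)\Delta$. If $z$ is the midpoint of the two means, Schwarz's inequality gives

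$$\Delta^2=\Big(\int(Z-z)\,d(Q-Q_0)\Big)^2\le2\varphi(g)\int(Z-z)^2d(Q+Q_0)\le2\varphi(g)\Big(K(n)\Delta+\frac{\Delta^2}2\Big).$$

The result follows on rearranging. ∎

**Lemma 2.3.** Let $s<t_1<\dots<t_l$ have successive differences at least $\tau$. Let the sets $A_i\subset\mathcal X$ be determined by $\mathcal F_s$, with $\sum P(A_i)\le a$. If $H=\#\{i:X_{t_i}\in A_i\}$, then

$$E[2^H\mid\mathcal F_s]\le2^{1+16a}.$$

*Proof.* Split the indices greedily into at most $1+16a$ consecutive groups, each of which is a singleton or has $\sum P(A_i)\le1/8$. Consider a group of the second kind. Given the past up to $s$ or up to any $t_i$, the probability of a later hit in the group is at most $1/8+\varphi(\tau)\le1/4$. So, given all earlier groups, the group has $j$ or more hits with probability at most $4^{-j}$. Every group therefore contributes a conditional factor at most 2. ∎

We also use Hoeffding's decomposition [6]. A bounded symmetric function $\psi$ on $\mathcal X^N$ can be written, at every point, as

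$$\psi(x)=\sum_{R\subset\{1,\dots,N\}}\psi_{|R|}(x_R),\qquad\sum_k\binom Nk\|\psi_k\|^2=\|\psi\|^2.\tag{2.3}$$

Here the norms are those of $L^2(P^k)$ and $L^2(P^N)$, and $\psi_0=\int\psi\,dP^N$. For $k\ge1$, $\psi_k$ is bounded and symmetric and has $P$-integral zero in each variable. For $|S|\le N$, integrating out $N-|S|$ of the variables gives

$$\bar\psi(x_S)=\sum_{R\subset S}\psi_{|R|}(x_R).\tag{2.4}$$

## 3. Estimation from an Equally Spaced Subsample

**Theorem 3.1.** If $\varphi(\lceil k/2\rceil)\le1/2$, then

$$\|\mathcal L(X_k,X_{2k},\dots,X_{mk})-P^m\|_{TV}\le15\Big(\frac{K(k)\,m\,\varphi(\lceil k/2\rceil)}k\Big)^{1/2}.\tag{3.1}$$

*Proof.* Put $\delta(k)=E\Delta_{0,k}$. The divergence $\Delta$ is convex in $\mu$, and $\mu_{-1,k}=E[\mu_{0,k}\mid\mathcal F_{-1}]$. By stationarity, $\delta$ is nonincreasing. Lemma 2.2, applied to $\lceil k/2\rceil\le t\le k$, now gives

$$\delta(k)\le8K(k)\varphi(\lceil k/2\rceil)/k.\tag{3.2}$$

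The remaining step is a simple form of the Hellinger process bound of [8]. Let $Y_i=X_{ik}$, unless $X_{ik}\in D_{(i-1)k,ik}$, in which case $Y_i$ is a fresh draw from $P$. By (2.2), the two samples differ with probability at most $9m\delta(k)$.

Given $\mathcal F_{(i-1)k}$ and the earlier fresh draws, $Y_i$ has density $p1_{D^c}+\mu(D)$. Its $\chi^2$ divergence from $P$ is $\operatorname{Var}_P(p1_{D^c})\le3\Delta$. By the chain rule and convexity, the Kullback divergence of $\mathcal L(Y_1,\dots,Y_m)$ from $P^m$ is at most $3m\delta(k)$. Pinsker's inequality bounds the left side of (3.1) by

$$\min\{1,\;9m\delta(k)+(3m\delta(k)/2)^{1/2}\}\le5(m\delta(k))^{1/2}.$$

Now use (3.2). ∎

Section 5 shows that, under (1.2), no procedure extracts nearly independent observations in greater order of magnitude than (3.1) permits.

## 4. Estimation of All Real Functionals Simultaneously

**Theorem 4.1.** Let $0<\varepsilon\le1/12$. There is $c_\varepsilon>0$ with the following property. Suppose that $n\ge2$ and

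$$1\le m\le\frac{c_\varepsilon n}{\tau\,\Gamma(n)^{75}\log n}.\tag{4.1}$$

Then there is a map $T\mapsto\hat T$ from real statistics on $\mathcal X^m$ to real statistics on $\mathcal X^n$, depending only on $m,n,\varepsilon$ and $\varphi$, for which the following holds. Assume that

(i) $\{X_t\}$ is stationary, has marginal law $P$, and satisfies (2.1), and

(ii) $A\subset\mathcal X^m$ is measurable and $P^m(A)\ge3/4$.

Then, on an event of probability at least $1-3\varepsilon$,

$$\inf_AT\le\hat T(X_1,\dots,X_n)\le\sup_AT\quad\text{for all }T\text{ simultaneously.}\tag{4.2}$$

The proof rests on a finite list of possible descriptions of where dependence occurs in the sample. For each pair of descriptions we construct a random subsample. This subsample falls in $A$ with nearly the right probability whenever one description is correct, even if the other was chosen after seeing the data.

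Reconciling two explanations of one sample is an idea from robust estimation [11], and min-max estimates built from medians appear in [9]. The Cantor-like gaps used below follow [10].

**The tree.** Let $C_1$ be the constant of Lemma 4.3, and put

$$K=K(n),\qquad a=72K^2,\qquad B=12a(3+32a)/\varepsilon,$$

$$\Lambda=\lceil(2+16a)\log_2(2n)+\log_2(1/\varepsilon)\rceil,\qquad L=\lceil\max(4\Lambda/\varepsilon,\;24C_1KB\log_2n)\rceil.$$

Let $N=2^J$ be the largest power of two with $\tau N(L+4)\le n$. Since $L=O_\varepsilon(K^5\log n)$, we can choose $c_\varepsilon$ so that (4.1) implies

$$m\le\varepsilon^4N/256.\tag{4.3}$$

Choose $N$ successive *blocks*, each consisting of $L$ times at spacing $\tau$. Between blocks $i$ and $i+1$ leave a distance $\tau\lceil2^{j/2}\rceil$, where $2^j$ is the largest power of two dividing $i$. These times fit in $\{1,\dots,n\}$, and no others will be used.

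Regard the blocks as the leaves of a complete binary tree. A *node* $I$ of height $j(I)$ is the union of the $2^{j(I)}$ blocks below it. Let $s(I)$ be the last used time before $I$, or $-\infty$ if there is none. With $\varphi_j=\varphi(\tau\lceil2^{j/2}\rceil)$, Lemma 2.2 and (1.1) give

$$\sum_{t\in I}\Delta_{s(I),t}\le4K\varphi_{j(I)},\qquad36K\sum_{j=0}^J\varphi_j\le72K\log\Gamma(n)\le a.\tag{4.4}$$

**Placements.** A *placement* $h$ assigns to each used time $t$ a node $h(t)$ containing $t$. It expresses the rule that $t$ must not be sampled together with another time of $h(t)$. Define

$$\ell_I=\#\{t:h(t)\supsetneq I\},\qquad v_I=\#\{t\in I:h(t)\supsetneq I\}.$$

Let $\mathcal H$ be the finite, nonempty set of placements satisfying

$$\max_I\ell_I\le\Lambda,\qquad\sum_Iv_I^2\,2^{j(I)}\le BN.\tag{4.5}$$

Write $h\vee h'$ for the placement that assigns the larger of the two nodes. If $h,h'\in\mathcal H$, then $h\vee h'$ satisfies (4.5) with $2\Lambda$ and $4B$.

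**The random subsample.** Take a placement $h$ with $\max\ell_I\le2\Lambda$, and put $q_I=L+2\Lambda-\ell_I\ge L$. We generate a set $S$ of times, starting with a visit to the root.

On visiting $I$, draw one of $q_I$ equally likely outcomes. Each $t$ with $h(t)=I$ has one outcome, which puts $t$ in $S$ and ends the procedure within $I$. Any other outcome leads to independent visits to both children of $I$, or to nothing if $I$ is a block.

For either child $I'$ of $I$ we have $q_{I'}=q_I-\#\{t:h(t)=I\}$. Thus the procedure is well defined and its probabilities telescope:

$$\Pr\{t\in S\mid I\text{ is visited}\}=1/q_I\qquad\text{if }h(t)\subset I.\tag{4.6}$$

In particular, every used time is selected with probability $1/(L+2\Lambda)$, whatever the placement. If $t\in S$, then $S\cap h(t)=\{t\}$. So $S$ has at most one point in each block, and Markov's inequality for $N-|S|$ gives

$$\Pr\{|S|<N/2\}\le4\Lambda/L\le\varepsilon.\tag{4.7}$$

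If $|S|\ge N/2$, draw $t_1,\dots,t_m$ from $S$ uniformly without replacement. Otherwise take a fixed tuple. Let $\pi_h$ be the resulting law of $(t_1,\dots,t_m)$. For fixed data, let $M_h(T)$ be the lower median of $T(X_{t_1},\dots,X_{t_m})$ under $\pi_h$. The estimate is

$$\hat T=\min_{h\in\mathcal H}\;\max_{h'\in\mathcal H}\;M_{h\vee h'}(T).\tag{4.8}$$

**The correct placement.** Call $t\in I$ *bad for $I$* if $X_t\in D_{s(I),t}$, and *good for $I$* otherwise. When $s(I)=-\infty$ we take $p_{s(I),t}\equiv1$, so all times are good for the root. Let $h^*(t)$ be the smallest node containing $t$ such that $t$ is good for that node and for all its ancestors. The placement $h^*$ is used only in the analysis.

**Lemma 4.2.** $\Pr\{h^*\in\mathcal H\}\ge1-2\varepsilon$.

*Proof.* For $h^*$, the number $v_U$ counts the $t\in U$ with $X_t\in\bigcup_{H\supset U}D_{s(H),t}$. These sets are determined by $\mathcal F_{s(U)}$. By (2.2) and (4.4), their $P$-measures sum to at most $a$. Lemma 2.3 gives

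$$E[2^{v_U}\mid\mathcal F_{s(U)}]\le2^{1+16a}.$$

If $I$ is a block, then $\ell_I$ is the sum of $v_U$ over $J+1$ disjoint nodes, namely $I$ and the siblings along its path to the root. Successive conditioning gives $E2^{\ell_I}\le2^{(J+1)(1+16a)}$. The maximum of $\ell_I$ is attained at one of the $2^J$ blocks. Hence it exceeds $\Lambda$ with probability at most $\varepsilon$.

Next let $\beta_H$ be the number of times bad for $H$. By (2.2) and (4.4), $E\beta_H\le36K\varphi_{j(H)}$. Given $\mathcal F_t$, where $t\in H$, the expected number of later times bad for $H$ is at most $1+16a$, by Lemma 2.3 and Jensen's inequality. Thus $E\beta_H^2\le(3+32a)E\beta_H$, and

$$E\sum_H\beta_H^22^{j(H)}\le a(3+32a)N.$$

Put $u_j^2=2^j\sum_{j(I)=j}v_I^2$ and $z_i^2=2^i\sum_{j(H)=i}\beta_H^2$. Minkowski's inequality gives $u_j\le\sum_{i\ge j}2^{(j-i)/2}z_i$, and Young's inequality then gives $\sum u_j^2\le12\sum z_i^2$. By Markov's inequality, the second condition in (4.5) fails with probability at most $\varepsilon$. ∎

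A *pattern* is a family $\mathbf I$ of at least two disjoint nodes such that the sibling of each member contains, or equals, another member.

**Lemma 4.3.** There is an absolute constant $C_1$ such that, whenever $v_I\ge0$ and $\sum v_I^22^{j(I)}\le4BN$,

$$\sum_{|\mathbf I|=k}\;\prod_{I\in\mathbf I}(1+v_I)2^{j(I)/2}\le Z_k:=(C_1BJN/k)^{k/2}.\tag{4.9}$$

*Proof.* Fix $x>0$. Put $e_j=x2^{j/2}$ and $\eta_I=(1+v_I)e_{j(I)}$. Let $G_H$ be one plus the sum of $\prod\eta_I$ over the patterns contained in $H$. For a block, $G_H=1$.

Label the children of any other node $H$ by $\pm$. The part of a pattern lying in one child is empty, or a pattern, or the child itself. The last case requires the part in the other child to be nonempty. Therefore

$$G_H=G_-G_++\eta_-(G_+-1)+\eta_+(G_--1)+\eta_-\eta_+.$$

With $y=\log G$, it follows that

$$y_H\le y_-+y_++\eta_-\min(y_+,1)+\eta_+\min(y_-,1)+\eta_-\eta_+.$$

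Let the children have height $j$, and put $\omega_j=e_j1\{e_j\le1\}+1/J$. For $y,v\ge0$,

$$e_j(1+v)\min(y,1)\le\omega_jy+e_j^2(1+Jv^2).$$

Also $\eta_-\eta_+\le e_j^2(2+v_-^2+v_+^2)$. Hence

$$y_H\le(1+\omega_j)(y_-+y_+)+2e_j^2\sum_\pm(1+Jv_\pm^2).$$

Since $\sum_{j<J}\omega_j\le5$, summation over successive heights gives

$$y_{\rm root}\le2e^5x^2JN(1+4B)\le Cx^2BJN.$$

The left side of (4.9) is at most $x^{-k}G_{\rm root}$. Take $x^2=k/(BJN)$. ∎

Write $E_h$ for expectation over the set $S$ generated by $h$, with the data fixed.

**Lemma 4.4.** Let $\psi$ be bounded and symmetric on $\mathcal X^N$. There is a random variable $W\ge0$ with $EW\le2\|\psi\|$ such that

$$\max_{h\in\mathcal H}|E_{h^*\vee h}\bar\psi(X_S)|\le W\qquad\text{on }\{h^*\in\mathcal H\}.$$

*Proof.* Put $\tilde h=h^*\vee h$. By (2.4),

$$E_{\tilde h}\bar\psi(X_S)=\psi_0+\sum_{k=1}^NV_k,\qquad V_k=\sum_{|R|=k}\Pr\nolimits_{\tilde h}\{R\subset S\}\,\psi_k(X_R).$$

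The term $V_1=\sum_t\psi_1(X_t)/(L+2\Lambda)$ does not depend on $\tilde h$. By Lemma 2.1, its $L^2$ norm is at most $(KN/L)^{1/2}\|\psi_1\|\le\|\psi\|/2$.

Let $k\ge2$. Only sets $R$ with at most one point in each block contribute. For $t\in R$, let $I(t)$ be the largest node containing $t$ and no other point of $R$. These nodes form a pattern. Conversely, choosing one point in each member of a pattern gives a set $R$ with exactly that pattern.

The event $R\subset S$ requires $\tilde h(t)\subset I(t)$ for all $t\in R$. Once disjoint nodes have been visited, the procedure runs independently in each. Thus (4.6) gives

$$V_k=\sum_{\mathbf I=\{I_1,\dots,I_k\}}c(\mathbf I)\sum_{t_i\in I_i,\ \tilde h(t_i)\subset I_i}\psi_k(X_{t_1},\dots,X_{t_k}),\tag{4.10}$$

where

$$c(\mathbf I)=\frac{\Pr\{\text{all }I_i\text{ are visited}\}}{\prod_iq_{I_i}}\le L^{-k}.$$

Let $\chi_{t,I}$ indicate that $t$ is good for $I$. Define a random linear map, which does not depend on $h$, by

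$$\mathcal W_Ig=\Big(\sum_{t\in I}\chi_{t,I}g(X_t),\;\big(\chi_{t,I}g(X_t)\big)_{t\in I}\Big).$$

Let $g$ be vector valued, determined by $\mathcal F_{s(I)}$, and centered under $P$. Condition on $\mathcal F_{s(I)}$. The first component of $\mathcal W_Ig$ has variance at most $2K|I|\|g\|^2$, by Lemma 2.1. Its mean is

$$\sum_{t\in I}\int g\,\big(p_{s(I),t}1_{D_{s(I),t}^c}-1\big)\,dP,$$

whose squared norm is at most $12K\varphi_{j(I)}|I|\|g\|^2$ by (2.2) and (4.4). The other components have total second moment at most $2|I|\|g\|^2$. Hence

$$E\big[|\mathcal W_Ig|^2\mid\mathcal F_{s(I)}\big]\le6KL\,2^{j(I)}\|g\|^2.\tag{4.11}$$

Order $I_1,\dots,I_k$ in time, and put $\Xi(\mathbf I)=|(\mathcal W_{I_1}\otimes\dots\otimes\mathcal W_{I_k})\psi_k|$. Applying the first $k-1$ maps to $\psi_k$ leaves a centered function of the last variable, determined by $\mathcal F_{s(I_k)}$. We may therefore use (4.11) repeatedly, starting from the last node, to get

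$$E\,\Xi(\mathbf I)^2\le(6KL)^k\|\psi_k\|^2\prod_{I\in\mathbf I}2^{j(I)}.\tag{4.12}$$

If $\tilde h(t)\subset I$, then $t$ is good for $I$. So for $t\in I$,

$$1\{\tilde h(t)\subset I\}=\chi_{t,I}(1-\sigma_{t,I}),\qquad\sigma_{t,I}=1\{\tilde h(t)\supsetneq I\}.$$

The inner sum in (4.10) is thus the inner product of $(\bigotimes\mathcal W_{I_i})\psi_k$ with $\bigotimes(1,-\sigma_{\cdot,I_i})$. The latter vector has squared norm $\prod(1+v_{I_i})$, where $v$ refers to $\tilde h$. On $\{h^*\in\mathcal H\}$, Schwarz's inequality and Lemma 4.3 give

$$|V_k|\le L^{-k}\sum_{|\mathbf I|=k}\Xi(\mathbf I)\prod_{I\in\mathbf I}(1+v_I)^{1/2}\le W_k,$$

where

$$W_k=L^{-k}Z_k^{1/2}\Big(\sum_{|\mathbf I|=k}\Xi(\mathbf I)^2\prod_{I\in\mathbf I}2^{-j(I)/2}\Big)^{1/2}$$

does not depend on $h$. By (4.12), Lemma 4.3 with $v=0$, and the choice of $L$,

$$EW_k\le\Big(\frac{6C_1KBJN}{Lk}\Big)^{k/2}\|\psi_k\|\le2^{-k}\binom Nk^{1/2}\|\psi_k\|\le2^{-k}\|\psi\|.$$

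Take $W=|\psi_0|+|V_1|+\sum_{k\ge2}W_k$. ∎

*Proof of Theorem 4.1.* Let $g$ be the symmetrization of $1_A$, with Hoeffding components $g_r$. Put $H_r(x_S)=\sum_{R\subset S,|R|=r}g_r(x_R)$. Let $U(x_S)$ be the average of $g$ over the $m$-subsets of $S$. For $|S|\ge N/2$, (2.3) gives

$$|U(x_S)-P^m(A)|\le\sum_{r=1}^mb_r|H_r(x_S)|,\qquad b_r=\binom mr\Big/\binom{N/2}r.\tag{4.13}$$

Define $\psi=\sum_rb_r|H_r|$ on $\mathcal X^N$. Integrating $H_r$ over the variables outside $S$ gives $H_r(x_S)$. By Jensen's inequality, the right side of (4.13) is therefore at most $\bar\psi(x_S)$. Since $\binom mr\|g_r\|^2\le1$, (4.3) gives

$$\|\psi\|\le\sum_{r=1}^m\frac{\binom mr^{1/2}\binom Nr^{1/2}}{\binom{N/2}r}\le\sum_{r\ge1}\Big(\frac{16m}N\Big)^{r/2}\le\frac{\varepsilon^2}2.$$

By Lemmas 4.2 and 4.4, with probability at least $1-3\varepsilon$ we have both $h^*\in\mathcal H$ and $W\le\varepsilon$. On this event, (4.7) and (4.13) show that

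$$\pi_{h^*\vee h}\{(X_{t_1},\dots,X_{t_m})\in A\}\ge P^m(A)-2\varepsilon>\tfrac12\qquad\text{for all }h\in\mathcal H.$$

Hence $\inf_AT\le M_{h^*\vee h}(T)\le\sup_AT$ for all $h\in\mathcal H$ and all $T$. In (4.8), the choice $h=h^*$ gives the upper bound in (4.2), and the choice $h'=h^*$ gives the lower bound. ∎

## 5. Estimation in a Metric Space

**Theorem 5.1.** Assume (4.1). Let $T$ be a statistic on $\mathcal X^m$ with values in a separable metric space $(\Theta,d)$, and let $\eta>0$. There is a $\Theta$-valued statistic $\tilde T$ on $\mathcal X^n$ such that, for every stationary process satisfying (2.1), every $\theta\in\Theta$ and every $\rho\ge0$,

$$P^m\{d(T,\theta)\le\rho\}\ge\tfrac34\quad\text{implies}\quad\Pr\{d(\tilde T,\theta)\le2\rho+\eta\}\ge1-3\varepsilon.$$

Consequently, in every estimation problem,

$$R_0(n,3/4)\le R_\varphi(n,3/4)\le2R_0(m,3/4).\tag{5.1}$$

In particular, if $R_0(n,3/4)=n^{-\alpha+o(1)}$, then $R_\varphi(n,3/4)=n^{-\alpha+o(1)}$, whatever the rate at which $\varphi$ tends to zero.

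*Proof.* For $z\in\Theta$, apply (4.8) to the real statistic $d(T,z)$, and call the result $\hat d(z)$. Let $\tilde T$ be the first point of a fixed dense sequence $(z_i)$ at which $\hat d<\inf_i\hat d(z_i)+\eta$.

Take $A=\{d(T,\theta)\le\rho\}$. On the event of Theorem 4.1, $|\hat d(z)-d(\theta,z)|\le\rho$ for all $z$. Thus $\inf_i\hat d(z_i)\le\rho$, and $d(\tilde T,\theta)\le2\rho+\eta$.

Randomized estimates are covered by attaching an independent uniform variable to each observation, which preserves (2.1). Since $\eta$ is arbitrary, the second inequality in (5.1) follows. The first holds because independent sequences satisfy (2.1). Finally, (4.1) allows $m=n^{1-o(1)}$. ∎

The statistic $\tilde T$ does not depend on $P$, $\theta$ or $\rho$. Adaptive error bounds are therefore transferred as well. We now show what it costs to reduce the factor 2.

**Theorem 5.2.** Let $m\ge4$ and $k=\lceil4n/m\rceil$. If $m\varphi(k)\ge32k$, there is an estimation problem with finite $\mathcal X$ and $\Theta$ in which

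$$R_0(m,3/4)\le1\qquad\text{and}\qquad R_\varphi(n,2/3)=2.$$

*Proof.* The proof has three steps.

(1) *The process.* Let $M>n$ be large. Let $\nu$ be a product law on $\mathcal V=\{1,\dots,M\}^{\{0,\dots,k\}}$ whose factors have all masses in $(0,2/M]$. Choose the factors generically, so that the atoms of $\nu$ have distinct masses.

Take independent variables $U_t\sim\nu$ and $\zeta_t\sim\text{Bernoulli}(\alpha)$, where $\alpha=\varphi(k)/(2k)$. Define

$$V_t=U_t\ \text{ if }\zeta_t=0,\qquad V_t=\big(U_t(0),U_{t-1}(1),\dots,U_{t-k}(k)\big)\ \text{ if }\zeta_t=1.$$

This process is stationary with marginal law $\nu$. The future $(V_t)_{t\ge g}$ involves variables of index at most 0 only if $\zeta_t=1$ for some $g\le t\le k$. Its mixing coefficient at lag $g$ is therefore zero for $g>k$, and at most $k\alpha\le\varphi(g)$ for $g\le k$.

(2) *The problem.* Let $\mathcal X$ be a large finite set. For each injection $\iota:\mathcal V\to\mathcal X$, let $P_\iota$ be the image of $\nu$, and let $\mathcal P$ consist of these laws. Since the masses are distinct, $P_\iota$ determines $\iota$.

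Call $y\in\mathcal X^m$ *clean* for $P_\iota$ if $y_j=\iota(u_j)$ for some $u_1,\dots,u_m\in\mathcal V$, no two of which agree in any coordinate. Let $\Theta$ be the disjoint union of $\mathcal P$ and $\mathcal X^m$. Set $d(P,y)=d(y,P)=1$ when $y$ is clean for $P$, and set all other distances between distinct points equal to 2. This is a metric. Let $\theta(P)=P$.

An independent sample is clean with probability at least $1-(k+1)m^2/M$. Using the sample itself as the estimate gives $R_0(m,3/4)\le1$ for large $M$.

(3) *The lower bound.* Choose $\iota$ uniformly at random, and observe $X_t=\iota(V_t)$ for $1\le t\le n$. Condition on the event that $U_1(0),\dots,U_n(0)$ are distinct. This event has probability at least $1-n^2/M$ and is independent of $(\zeta_t)$. The observations are then a uniformly random tuple of distinct points, independent of $(\zeta_t)$.

An estimate with error less than 2 must equal $P_\iota$ or be a clean tuple. The unobserved values of $\iota$ are uniformly distributed among the remaining points of $\mathcal X$. So the probability of guessing $P_\iota$, or of including an unobserved atom in the tuple, tends to zero as $|\mathcal X|\to\infty$, uniformly over estimates. It remains to consider tuples of observations at $m$ distinct times, chosen independently of $(\zeta_t)$.

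At most $n/k\le m/4$ of the successive gaps between these times exceed $k$. Hence they include at least $m/4$ disjoint pairs $s<t$ with $t-s\le k$. For such a pair, $\zeta_s=0$ and $\zeta_t=1$ imply that $V_s$ and $V_t$ agree in coordinate $t-s$. These events are independent, and each has probability at least $\alpha/2$. The tuple is therefore clean with probability at most $e^{-m\alpha/8}\le e^{-2}$.

Taking first $M$ and then $|\mathcal X|$ large, every estimate has error less than 2 with average probability below $1/4$. ∎

**Theorem 5.3.** There is an absolute constant $c>0$ such that, for every $\varphi$ and all sufficiently large $n$,

(i) if $1\le\lambda<2$, then $\displaystyle\frac{cn}{\tau\Gamma(n)^8k_n}\le m_\lambda(n)\le\frac{100n}{k_n}$, and

(ii) if $\lambda\ge2$, then $\displaystyle\frac{cn}{\tau\Gamma(n)^{75}\log n}\le m_\lambda(n)\le6n$.

In particular, (1.2) implies (1.4).

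*Proof.* The lower bound in (ii) follows from (5.1). For the lower bound in (i), take $k=\lceil180K(n)^{1/2}\rceil\tau k_n$ and $m=\lfloor n/k\rfloor$. For large $n$ we have $k\le n$. Since $n\varphi(k_n)\le k_n^2$, the right side of (3.1) is at most $1/12$. Applying any estimate to the subsample gives (1.3) with $\lambda=1$.

For the upper bounds, let $m\ge2$ and consider deciding between the laws Bernoulli$(0)$ and Bernoulli$(2/m)$, with the discrete metric. Here $R_0(m,3/4)=0$. A correct decision with probability $2/3$ from $n$ independent observations requires $2n/m\ge1/3$. Hence $m_\lambda(n)\le6n$ for every $\lambda$.

Suppose next that $100n/k_n\le m\le6n$. Then $k=\lceil4n/m\rceil\le10n/m\le k_n/10$. The definition of $k_n$ gives

$$n\varphi(k)\ge n\varphi(k_n-1)>(k_n-1)^2\ge81k^2.$$

As $m\ge4n/k$, we get $m\varphi(k)\ge324k$. By Theorem 5.2, (1.3) fails for every $\lambda<2$. ∎

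Any randomized procedure that turns every such mixing sample into one within $1/12$ of $P^m$ in total variation gives (1.3) with $\lambda=1$. It must therefore have $m\le100n/k_n$. For polynomial mixing rates, Theorem 4.1 thus cannot be obtained by simulating an independent sample.

**Remark.** Uniform mixing cannot be replaced by absolute regularity. Put $p=k^{-b}/2$ and $X_t=\max(\xi_{t-k+1},\dots,\xi_t)$, where the $\xi_t$ are independent Bernoulli$(p/k)$. The coefficient of absolute regularity at lag $g$ is at most $2p$ for $g<k$ and is zero afterwards, so it is at most $g^{-b}$. Order $k^b$ independent observations distinguish the marginal law from Bernoulli$(0)$. But $n$ successive observations all vanish with probability at least $1-(n+k)p/k$, so order $k^{1+b}$ of them are needed. In that class, no factor $\lambda$ improves on the order $n^{b/(1+b)}$.

## 6. Estimation of the Distribution Function, the Quantiles, the Failure Rate and $\int\gamma f^2$

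Let $P$ have density $f$ on the line. Consider any collection $\{\theta_u\}$ of the functionals

$$F(x),\qquad\xi_p=F^{-1}(p),\qquad r(x)=\frac{f(x)}{1-F(x)},\qquad\int\gamma(x)f^2(x)\,dx,$$

where $x$, $p$ and $\gamma$ range over arbitrary sets on which these are finite. Let $T_u$ be any estimates of them from $m$ observations, for example the kernel estimates of [1].

**Corollary 6.1.** Let $\{X_t\}$ be stationary and satisfy (2.1) and (1.2).

(i) Let $0<\varepsilon\le1/12$ and $m\le cn/\log n$, where $c>0$ depends only on $\varepsilon$ and $\varphi$. Let $e_u$ be any tolerances, possibly depending on $f$. Suppose that, for independent observations, $|T_u-\theta_u|\le e_u$ for all $u$ on an event of probability at least $3/4$. Then, for the mixing sample, $|\hat T_u-\theta_u|\le e_u$ for all $u$ on an event of probability at least $1-3\varepsilon$.

(ii) Let $m\to\infty$ with $m=o(n/k_n)$, and put $k=\lfloor n/m\rfloor$. Then every limit in distribution of the normalized $T_u$, single or joint, that holds for independent observations also holds for $X_k,X_{2k},\dots,X_{mk}$.

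*Proof.* For (i), take $A$ in Theorem 4.1 to be the given event. For (ii), the right side of (3.1) is $O(k_n/k)$, which tends to zero. ∎

Formula (4.8) uses only finitely many maxima and minima of values of $T$. So $\hat T_u$ is continuous or nondecreasing in $u$ whenever $T_u$ is, and an estimated distribution function remains a distribution function.

## References

[1] Abdulal, K.I. (1986). Estimating Functionals of Probability Density Under Uniform Mixing Process. Technical Report 089, King Fahd University of Petroleum and Minerals.

[2] Berbee, H.C.P. (1979). Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts 112, Amsterdam.

[3] Billingsley, P. (1968). Convergence of Probability Measures. Wiley, New York.

[4] Deb, N. and Mukherjee, D. (2024). Trade-off Between Dependence and Complexity for Nonparametric Learning: an Empirical Process Approach. arXiv:2401.08978.

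[5] Habib, A.B. and Shihab, I.F. (2026). Margin Certificates for Voting Classifiers under Mixing Dependence. arXiv:2610.24166.

[6] Hoeffding, W. (1948). A Class of Statistics with Asymptotically Normal Distribution. Ann. Math. Statist., 19, 293-325.

[7] Ibragimov, I.A. (1975). A Note on the Central Limit Theorem for Dependent Random Variables. Theory Probab. Appl., 20, 135-141.

[8] Kabanov, Yu.M., Liptser, R.Sh. and Shiryaev, A.N. (1986). On the Variation Distance for Probability Measures Defined on a Filtered Space. Probab. Theory Related Fields, 71, 19-35.

[9] Lecué, G. and Lerasle, M. (2020). Robust Machine Learning by Median-of-Means: Theory and Practice. Ann. Statist., 48, 906-931.

[10] Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein Inequality and Moderate Deviations under Strong Mixing Conditions. High Dimensional Probability V, IMS Collections, 5, 273-292.

[11] Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers. Innovations in Theoretical Computer Science.

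[12] Utev, S.A. (1991). Sums of Random Variables with φ-Mixing. Siberian Adv. Math., 1, 124-155.

[13] Yoshihara, K. (1976). Limiting Behavior of U-Statistics for Stationary, Absolutely Regular Processes. Z. Wahrsch. Verw. Gebiete, 35, 237-252.

[14] Yu, B. (1994). Rates of Convergence for Empirical Processes of Stationary Mixing Sequences. Ann. Probab., 22, 94-116.

[15] Ziemann, I., Tu, S., Pappas, G.J. and Matni, N. (2024). Sharp Rates in Dependent Learning Theory: Avoiding Sample Size Deflation for the Square Loss. arXiv:2402.05928.
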